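# How Often Can a Discarded Feature Return along the p-norm Path in Multiple Kernel Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many times a discarded feature can come back as the exponent $p$ of $l_p$ Multiple Kernel Learning ($l_p$-MKL) is lowered from 2 to 1. It is known that this never happens for decomposable kernel target alignment at small tolerances, and that it can happen for the square loss.

We prove that, for every convex loss and any $r$ base kernels, the weights can rise from below $a$ to above $b$ only $O(\log r)$ times in total. The bound depends on $a$ and $b$, but not on the sample size, the regularization strength or the conditioning of the kernels. It also shows that only $O(\log r)$ features ever reach a given weight.

We then show that the logarithm is necessary. For a single feature we determine its coefficient up to a factor $1+O(\sqrt b)$. The worst case is attained by Support Vector Machines with one linear kernel per feature.

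## 1. Introduction

MKL selects features by attaching a kernel to each of them and keeping those whose learnt weight exceeds a tolerance. Jawanpuria et al. (2014) proposed to trace a whole family of feature sets by lowering the exponent of an $l_p$ regularizer. They conjectured that, for certain formulations, a feature which has dropped below the tolerance stays there. They proved this for their Generalized $l_p$ Kernel Target Alignment ($l_p$-KTA) formulation, and for the square loss with orthogonal rank one kernels. They also gave a counterexample at tolerance zero. Their simulations suggested that many formulations behave well at small positive tolerances, and they left the analysis open.

In this paper we count the failures of the conjecture. Say that a feature *returns* when its weight, having been at most $a$, reaches $b>a$. Paths in the regularization parameter can have exponentially many pieces, so one might expect very many returns. We show that the worst case for one feature is about $\kappa\ln r$ when $r$ is large and $b$ is small. For the path $p\in(p_e,2]$, with $1\le p_e<2$, the coefficient is

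$$
\kappa=\frac{\mathbf 1[p_e=1]}{(b-a)\ln(b/a)}+\frac14\int_{p_e}^2\frac{dp}{p^2\sqrt{c_p}},\qquad
c_p=\Big(b^{\frac{p+1}2}-a^{\frac{p+1}2}\Big)\Big(b^{\frac{p-1}2}-a^{\frac{p-1}2}\Big). \tag{1}
$$

The first term is read as zero if $a=0$. The integral counts returns spread along the path, while the first term counts returns packed into a vanishing neighbourhood of $p=1$. For $p_e=1$, the first term dominates as $b\to0$ with $a/b>0$ fixed.

We make three contributions: (a) an entropy inequality for the $p$-norm path of every convex loss, giving a logarithmic bound on returns; (b) upper and lower bounds identifying the coefficient (1), together with the exact asymptotic worst-case length of the path; and (c) extensions to the square loss and to penalized formulations.

## 2. Related Work

The closest work is that of Jawanpuria et al. (2014), whose positive results concern problems that decouple over the kernels. We allow arbitrary coupling, in the general $l_p$-MKL framework of Kloft et al. (2011).

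Path complexity has mostly been studied in the regularization parameter. Gärtner et al. (2012) construct exponentially complex SVM paths. Mairal & Yu (2012) show that the Lasso path can have $(3^r+1)/2$ pieces, and that approximate paths are far simpler. For varying exponents, Fischer (1983) studies the convergence of best $l_p$ approximations as $p\to1$. Golovin et al. (2008) and Gupta et al. (2023) study simultaneous approximation of all $l_p$ norms, where $O(\log r)$ exponents capture every optimal *value* up to a constant factor. This does not limit the oscillation of the optimal *solution*. We know of no earlier bound on returns for coupled kernels.

Counting crossings of a band is modelled on Doob's upcrossing inequality (Doob, 1953). Near $p=1$, our Lemma 2 reduces to a Pythagorean inequality for entropy of the kind proved by Csiszár (1975). Building a loss from prescribed subgradients goes back to Rockafellar (1966), and Lemma 4 is a version of this idea for the hinge loss.

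## 3. $l_p$-MKL and Returning Features

Let $K_1,\dots,K_r$ be positive semidefinite gram matrices and put $K_\eta=\sum_i\eta_iK_i$. For $p\in(1,2]$ we consider

$$
\min_{\eta\ge0,\ \|\eta\|_p\le1}\ \max_\alpha\ V(\alpha)-\tfrac12\alpha^\top K_\eta\alpha, \tag{2}
$$

where $V$ is a proper concave function with compact superlevel sets. A finite convex loss $\ell$ gives $V(\alpha)=-\ell^*(-\alpha)$. For the square loss, $V=\mathbf y^\top\alpha-\frac12\|\alpha\|^2$. For the hinge loss, $V=\mathbf y^\top\alpha$ on the box $0\le y_j\alpha_j\le C$, with $\mathbf 1^\top\alpha=0$ if there is a bias. We exclude the degenerate case in which a maximizer of $V$ lies in the null space of every $K_i$, since all weights are then optimal.

Saddle points exist by the minimax theorem. By the equality case of Hölder's inequality, $(\eta,\alpha)$ is a saddle point exactly when $K_\eta\alpha$ is a supergradient of $V$ at $\alpha$ and

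$$
\sum_i\eta_i^p=1,\qquad \alpha^\top K_i\alpha=\rho^2\eta_i^{p-1}\ \text{ for all } i,\text{ for some }\rho>0. \tag{3}
$$

Every optimal $\eta$ forms a saddle point with the same $\alpha$, so the optimal weights $\eta^*(p)$ are unique.

Fix $0\le a<b\le1$. Feature $i$ makes $n$ **returns** if there are $p_1>p_1'>\dots>p_n>p_n'$ in $(p_e,2]$ with $\eta_i^*(p_k)\le a$ and $\eta_i^*(p_k')\ge b$ for all $k$. Let $N_r(a,b)$ be the supremum of $n$ over all features of all instances with $r$ kernels.

Throughout, we write

$$
\tau=\frac1p,\qquad \theta=\frac{1+\tau}2\in[\tfrac34,1),\qquad w_i(\theta)=\eta_i^*(p)^p,\qquad L=\max\{3,\ln r\}.
$$

Thus $\theta$ increases along the path. The vector $w$ is a probability vector, and its entropy $H(w)=-\sum_iw_i\ln w_i$ lies in $[0,L]$.

## 4. A Logarithmic Bound for Every Convex Loss

In this section we show that any motion of the weights is paid for either by a drop in entropy or by progress in $\theta$. We start with an elementary estimate.

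**Lemma 1.** *For a probability vector $w\in\mathbb R^r$ and $0<|s|\le\frac14$,*
$$\sum_iw_i^{1-s}\le1+sH(w)+(e^{sL}-1-sL).$$

*Proof.* On $[1,\infty)$ the function $F(u)=u^s-1-s\ln u$ is increasing. Since $F''(u)=su^{-2}(1-(1-s)u^s)$, it is first convex and then concave. Put $U=e^L$ and $x=sL$. Because $L(1-|s|)\ge2$,
$$\frac{e^x-1-x}{|e^x-1|}\ge\frac{|x|}{2+|x|}\ge|s|,$$
which says that $F(U)\ge UF'(U)$.

The tangent $T$ to $F$ at $U$ therefore has $T(1)>0=F(1)$. This forces $U$ into the concave part. Hence $T\ge F$ on that part and at both ends of the convex part, and so everywhere. Summing over the support of $w$ gives $\sum_iw_iF(1/w_i)\le T(r)\le F(U)$, which is the claim. □

Let $G_t(u,v)=tu+(1-t)v-u^tv^{1-t}\ge0$. This gap grows when either argument moves away from the other. For $\theta<\theta'$, use primes for quantities at $\theta'$ and put
$$h=\theta'-\theta,\qquad t_1=\frac\theta{1-h},\qquad t_2=\frac{\theta'}{1+h}.$$
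Both $t_1$ and $t_2$ lie in $[\theta,\theta']$. We measure motion by
$$
\Delta(\theta,\theta')=\sum_i\Big[G_{t_1}\big(w_i^{1-h},(w_i')^{1-h}\big)+G_{t_2}\big((w_i')^{1+h},w_i^{1+h}\big)\Big].
$$

**Lemma 2.** *With $\omega=t_1+t_2-1\in[\tau,\tau']$,*
$$\Delta(\theta,\theta')\le\omega h\big(H(w)-H(w')\big)+2\cosh(hL)-2.$$

*Proof.* Concavity of $V$ gives $(\alpha-\alpha')^\top(K_\eta\alpha-K_{\eta'}\alpha')\le0$. By (3) and Cauchy–Schwarz,
$$
\rho^2+\rho'^2\le\sum_i(\eta_i+\eta_i')\,\alpha^\top K_i\alpha'\le\rho\rho'\sum_i\Big[w_i^\theta(w_i')^{1-\theta'}+(w_i')^{\theta'}w_i^{1-\theta}\Big].
$$
The last sum is thus at least 2, and it is exactly the sum of the geometric means in $\Delta$. By Lemma 1 with $s=\pm h$, the arithmetic means in $\Delta$ sum to at most $\omega h(H(w)-H(w'))+2\cosh(hL)$. □

**Theorem 1.** *Let $I\subseteq[\frac34,1)$ be an interval and $0<\delta\le1$. Any finite family of non-overlapping intervals $[\theta_k,\theta_k']\subseteq I$ with lengths $h_k\le\delta/L$ satisfies*
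$$\sum_k\frac{\Delta(\theta_k,\theta_k')}{h_k}\le L+(1+\delta^2)L^2|I|.$$

*Proof.* As $\Delta\ge0$, we may fill the gaps with short intervals and assume $\theta_k'=\theta_{k+1}$. Divide Lemma 2 by $h_k$ and sum. The $\omega_k$ are non-decreasing and lie in $[0,1]$, so summation by parts bounds the entropy terms by $L$. For the other terms, use $2\cosh x-2\le(1+\delta^2)x^2$ on $[0,\delta]$. □

**Lemma 3.** *Let $0<c\le\frac14$. Suppose $I$ contains $n$ non-overlapping intervals, and those of length at most $1/L$ have $\Delta\ge c$. Then*
$$n\le\frac{(1+2c)L|I|+1/2}{\sqrt c}.$$

*Proof.* Take $\delta=2\sqrt c$. An interval with $h>\delta/L$ has $2\sqrt c\le Lh$. Any other has $2\sqrt c\le Lh+\Delta/(Lh)$. Sum these inequalities and apply Theorem 1. □

Call an interval a *$d$-jump* if some weight $\eta_i^*$ differs by at least $d$ between its endpoints.

**Theorem 2.** *For $0<d\le1$, the path on $(1,2]$ has at most $100L/d^2$ non-overlapping $d$-jumps. Consequently:*

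1. *$N_r(a,b)\le100L/(b-a)^2$;*
2. *all features together make at most $2100L/(b^2(b-a)^2)$ returns;*
3. *at most $2100L/b^4$ features ever reach weight $b$.*

*Proof.* For $t\ge\frac12$ we have
$$G_t(u,v)-(1-t)(\sqrt u-\sqrt v)^2=G_{2t-1}(u,\sqrt{uv})\ge0,$$
a refinement of Young's inequality due to Kittaneh & Manasrah (2010). Since $1-t_2=(1-\theta)/(1+h)$, it gives
$$
\Delta\ge\tfrac45(1-\theta)\sum_i e_i^2,\qquad e_i=\big|w_i^{(1+h)/2}-(w_i')^{(1+h)/2}\big|. \tag{4}
$$
For $x\in[0,1]$, the map $t\mapsto x^t$ is 1-Lipschitz on $t\ge\frac12$. Hence $|\sqrt{w_i}-\sqrt{w_i'}|\le e_i+h$, and $\eta_i=w_i^\tau$ gives $|\eta_i-\eta_i'|\le2e_i+4h$. With Lemma 2, this shows that the path is continuous. It also shows that
$$
\Delta\ge(1-\theta)d^2/20\quad\text{for every $d$-jump with }h\le d/8. \tag{5}
$$
At most $2/d$ jumps have $h>d/8$.

Let $s_0\le s_1\le\frac14$ be powers of $\frac12$, and split $[1-s_1,1-s_0]$ into windows $[1-2s,1-s]$. By Lemma 3 with $c=sd^2/20$, a window contains at most $(\sqrt{20}/d)\big(2L\sqrt s+1/(2\sqrt s)\big)$ jumps with $h\le d/8$. Each boundary between windows is straddled by at most one jump. So the number of jumps in $[1-s_1,1-s_0]$ is at most
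$$
\frac{22L\sqrt{s_1}+8/\sqrt{s_0}+2}{d}+\log_2\frac{s_1}{s_0}. \tag{6}
$$

Take $s_1=\frac14$ and $s_0\in(\frac1{2L},\frac1L]$. Then (6) is at most $20L/d$. Within $[1-s_0,1)$, (5) gives $\Delta/h\ge d^2/20$, because $h\le1-\theta$. Theorem 1 with $\delta=1$ allows at most $60L/d^2$ such jumps. Adding the long jumps and one jump straddling $1-s_0$ proves the first assertion, and item 1 follows.

For the other items, put $d=(b-a)/3$. Cut the path whenever it first moves by $d$, in the maximum norm, from the previous cut. There are at most $1+100L/d^2$ pieces. Within a piece every weight varies by at most $2d<b-a$, so each feature completes at most one return there. A feature reaching $b$ in a piece has weight at least $2b/3$ at its start. Since $\sum_i\eta_i^2\le1$, there are at most $9/(4b^2)$ such features per piece. This proves item 2, and the same count with $a=0$ proves item 3. □

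## 5. The Worst-Case Number of Returns

We now identify the coefficient of $\ln r$. In this section $0\le a<b\le1/100$ and $p_e$ are fixed, and $o(1)$ refers to $r\to\infty$.

**Theorem 3.** $\displaystyle\limsup_{r\to\infty}N_r(a,b)/\ln r\le(1+2b)\kappa$.

*Proof.* A feature with $n$ returns yields $2n-1$ non-overlapping crossings of $[a,b]$, alternating in direction. For a crossing of length $h\le1/L$ and large $r$, we bound $\Delta$ from below by keeping only that feature's term and moving its two weights to $a$ and $b$. All estimates below are therefore uniform over instances.

*Step 1: away from $p=1$.* We have $G_\theta(a^p,b^p)+G_\theta(b^p,a^p)=c_p\le b$. So on a fixed compact interval $I\subset[\frac34,1)$, a crossing with $h\le1/L$ has $\Delta\ge\min_Ic_p-o(1)$. Apply Lemma 3 to each cell of a fixed partition of $I$, let $r\to\infty$, and then refine the partition. The number of crossings in $I$ is at most
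$$(1+2b+o(1))\,L\int_I\frac{d\theta}{\sqrt{c_p}}.$$
As $|d\theta|=|dp|/(2p^2)$, halving gives the integral term. This settles the case $p_e>1$.

*Step 2: near $p=1$.* Let $p_e=1$ and $a>0$. Fix $\zeta\in(0,1)$ and a power $s_1\le\frac14$ of $\frac12$. Let $s_0$ be the power of $\frac12$ in $(\frac\zeta{2L},\frac\zeta L]$. By (6), $[1-s_1,1-s_0]$ contains at most $22L\sqrt{s_1}/(b-a)+o(L)$ crossings.

In $[1-s_0,1)$ we have $h\to0$, $t_2\to1$ and $(1-t_2)/h\ge1/(1+h)$. Moreover, as $t\to1$,
$$G_t(u,v)/(1-t)\to v-u+u\ln(u/v)$$
locally uniformly in $u,v>0$. Two consecutive crossings thus contribute at least $(b-a)\ln(b/a)-o(1)$ to $\sum\Delta/h$. By Theorem 1, this sum is at most $(1+2\zeta)L$.

Add these bounds to Step 1 on $[\frac34,1-s_1]$. Let $r\to\infty$, and then $s_1,\zeta\to0$. Finally, the case $a=0$ follows from $N_r(0,b)\le N_r(a,b)$ by letting $a\downarrow0$ in (1). □

For the converse, we need to steer an SVM through prescribed weights. Powers and logarithms of vectors are taken entrywise.

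**Lemma 4.** *Let $\theta_0<\dots<\theta_n$ lie in $[\frac34,1)$ and let $w^0,\dots,w^n\in\mathbb R^r$ be probability vectors. Put*
$$\beta^k=(w^k)^{\theta_k},\qquad g^k=(w^k)^{1-\theta_k},\qquad \phi_k(j)=\langle g^k-g^{k+1},\beta^j\rangle.$$
*Suppose that*
$$\phi_k(j)<\phi_k(j')\quad\text{whenever }j\le k<j'. \tag{7}$$
*Then some hinge loss instance of (2), with one centered, unit trace, linear kernel per feature, has $w(\theta_k)=w^k$ for all $k$. This holds with or without a bias.*

*Proof.* We describe a sample $(x,y)$ by $z=yx$, and call it *violated at $j$* if $\langle z,\beta^j\rangle<1$. For $k<n$ put $d^k=g^k-g^{k+1}$. Choose a non-zero rational $q_k$ with
$$\max_{j\le k}\phi_k(j)<q_k<\min_{j>k}\phi_k(j).$$
Take $|q_k|/C$ copies of $z=d^k/q_k$. Take also $q/C$ copies of $z=(g^n+\sum_{q_k<0}d^k)/q$, where the integer $q$ is so large that these are violated at every $j$. Choose $C>0$ so that all multiplicities are even integers.

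The $k$-th group contributes $d^k(\mathbf 1[j\le k]-\mathbf 1[q_k<0])$ to the sum of $Cz$ over samples violated at $j$. The whole sum therefore telescopes to $g^j$.

Realize half the copies of each $z$ as $(z,1)$ and half as $(-z,-1)$. The columns $X_i$ of the data matrix $X$ are then centered. Let $K_i=X_iX_i^\top$. Add one more such pair, with $z_i=\sqrt{(T-\|X_i\|^2)/2}$. For large $T$ it is never violated, and all traces become $T$.

Given $j$, set $\alpha_s=Cy_s$ on violated samples and $\alpha_s=0$ elsewhere, and let $\eta=(w^j)^{\tau_j}$. Then $\mathbf 1^\top\alpha=0$ and $X^\top\alpha=g^j$, so (3) holds with $\rho=1$. Also $K_\eta\alpha=X\beta^j$. This is a supergradient of $V$ at $\alpha$, because $\alpha$ maximizes $\sum_sy_s\alpha_s(1-\langle z_s,\beta^j\rangle)$ over the box.

Thus $(\eta,\alpha)$ is a saddle point. Its value is below $\max V$, so the instance is non-degenerate. Replacing $K_i$ by $K_i/T$ and $C$ by $CT$ leaves the path unchanged. □

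**Theorem 4.** $\displaystyle\liminf_{r\to\infty}N_r(a,b)/\ln r\ge(1-5\sqrt b)\kappa$, *even for instances of the form in Lemma 4.*

*Proof.* Put $\sigma=\sqrt b\le\frac1{10}$, $R=r-3$ and $f_*=1-2\sigma$. We use the probability vectors
$$\pi(m,f)=\big(m,\ \sigma-m,\ 1-\sigma-f,\ f/R,\dots,f/R\big).$$
Feature 1 oscillates and feature 2 compensates. The last $R$ features, which we call the *block*, store entropy.

*Phase I.* Fix $\varepsilon>0$ with $\frac34<1-\varepsilon<\frac12(1+1/p_e)$, and let $\Lambda=\ln(R/f_*)$. Starting from $\theta_0=\frac34$, set
$$\theta_{k+1}=\theta_k+\delta_k/\Lambda,\qquad \delta_k=\sqrt{(1+6\sigma)c_{p_k}}.$$
Keep the indices $k\le n_1$ for which $\theta_k\le1-\varepsilon$. Let $w^k=\pi(a^{p_k},f_*)$ for even $k$ and $w^k=\pi(b^{p_k},f_*)$ for odd $k$. The number of returns in this phase is
$$\frac{(1+o(1))\ln r}{2\sqrt{1+6\sigma}}\int_{3/4}^{1-\varepsilon}\frac{d\theta}{\sqrt{c_p}}. \tag{8}$$

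*Phase II*, used only if $p_e=1$ and $a>0$. Put $\chi(m)=\ln\frac m{\sigma-m}$ and $E=(b-a)(\chi(b)-\chi(a))$. Since $\ln\frac{\sigma-a}{\sigma-b}\le\frac{b-a}{\sigma-b}$ and $\ln\frac ba\ge\frac{b-a}b$,
$$E\le(1+2\sigma)(b-a)\ln(b/a).$$
Fix $\gamma>0$. For $k>n_1$ let $m_k$ alternate between $a$ and $b$. Start from $f_{n_1+1}=f_*$ and set
$$(f_k-f_{k+1})\ln R=\gamma-(m_{k+1}-m_k)\chi(m_k),$$
stopping as soon as $f_k<\sigma$. Every two steps lower $f_k$ by $(E+2\gamma)/\ln R$. So for large $r$, both $f_k$ and $1-\sigma-f_k$ stay above $\sigma/2$.

Let $\theta_k=1-\nu^{k-n_1}$ and $w^k=\pi(m_k^{p_k},f_k)$, where $0<\nu\le\varepsilon/2$ will be chosen last. The number of returns in this phase is
$$\frac{(1-3\sigma)\ln R}{E+2\gamma}-O(1). \tag{9}$$

Let $\gamma\to0$ and let $1-\varepsilon$ approach its upper limit. Then (8) and (9) give the claimed constant. It remains to verify (7) for fixed $\varepsilon,\gamma$, large $r$ and small $\nu$.

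**Case 1: $k<n_1$.** Write $\theta,\tau,p,\delta,c$ for $\theta_k,\tau_k,p_k,\delta_k,c_{p_k}$. In Phase I, $c$ and $\delta$ are bounded away from zero, and all error terms are uniform in $k$ and $\nu$.

For $0\le u<v$ define $\Gamma(u,v)=(v^\theta-u^\theta)(v^{1-\theta}-u^{1-\theta})$. The mean value theorem and the inequality $1-\theta\le\theta$ give, respectively,
$$
\frac{(v-u)^2}{v}\le\frac{\Gamma(u,v)}{\theta(1-\theta)}\le\frac{(v-u)^2}{u},\qquad
(v^{1-\theta}-u^{1-\theta})^2\le\Gamma(u,v)\,v^{-\tau}. \tag{10}
$$
We have $c=\Gamma(a^p,b^p)$. By (10), $c'=\Gamma(\sigma-b^p,\sigma-a^p)$ satisfies $c'\le cb/(\sigma-b)\le2\sigma c$.

Split $\phi_k(j)=P(j)+Q(j)$, where $P$ comes from features 1–3 and $Q$ from the block. Then
$$Q(j)=-f_*(e^\delta-1)\,\beta_r^j/\beta_r^k.$$
In Phase I the ratio equals $e^{-\Lambda(\theta_j-\theta_k)}$, so $Q$ increases with $j$. In Phase II the ratio is at most $R^{-\varepsilon/2}/f_*$. Since $g_3^k-g_3^{k+1}=o(1)$,
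$$\phi_k(k+1)-\phi_k(k)=f_*(2\cosh\delta-2)-c-c'+o(1)\ge(2\sigma-12\sigma^2)c-o(1).$$
This is positive and bounded away from zero. So it suffices to prove $\phi_k(j)\le\phi_k(k)+o(1)$ for $j\le k$, and $\phi_k(j)\ge\phi_k(k+1)-o(1)$ for $j>k$. Fix a large integer $k_0$, independent of $r$.

- Suppose $j\le n_1$ and $|j-k|\le k_0$. Up to $o(1)$, $P(j)$ equals $P(k)$ or $P(k+1)$ according to parity, and $P(k)$ is the larger. Both inequalities follow because $Q$ increases.
- Suppose $j<k-k_0$. Then $Q(j)\le Q(k)-3$ if $k_0$ is large, while $|P(j)-P(k)|\le3$.
- Suppose $j>k+k_0$ or $j>n_1$. Then $Q(j)\ge-0.2\sqrt c$ for large $k_0$ and $r$, while $Q(k+1)=-f_*(1-e^{-\delta})\le-0.7\sqrt c$. At every index after $k$ we have $0\le\beta_1\le b$ and $0\le\beta_2\le\sigma^\theta$. The last inequality in (10) therefore gives
$$|P(j)-P(k+1)|\le b\sqrt{c/b}+\sigma^\theta\sqrt{2c'\sigma^{-\tau}}+o(1)\le3\sigma\sqrt c+o(1).$$
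This is less than the gain of $0.5\sqrt c$ in $Q$.

For the remaining cases, fix a large $r$ and let $\nu\to0$. In Phase II, $\beta^j\to\bar w^j:=\pi(m_j,f_j)$ and $g^j\to\mathbf 1$. It is enough to check the finitely many strict inequalities in the limit. Note that $R\beta_r^j\ge f_*R^\varepsilon$ in Phase I.

**Case 2: $k=n_1$.** The limit of $g^k-g^{k+1}$ has entries in $[-1,0]$, and its block entries are at most $-\frac12$. So in the limit $\phi_k(j)\le-f_*R^\varepsilon/2$ for $j\le k$, and $\phi_k(j)\ge-1$ for $j>k$.

**Case 3: $k>n_1$.** Here $(g^k-g^{k+1})/(1-\theta_k)\to\ln\bar w^k$. Pairing this limit with a Phase I vector $\beta^j$ gives at most $-f_*R^\varepsilon\ln R$. Pairing it with any $\bar w^j$ gives at least $-\ln R-O(1)$. Within Phase II, the recursion for $f_j$ yields
$$\langle\ln\bar w^k,\bar w^{j+1}-\bar w^j\rangle=(m_{j+1}-m_j)\big(\chi(m_k)-\chi(m_j)\big)+\gamma+O(1/\ln R).$$
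The first term is $0$ or $E$, so the pairing increases strictly with $j$. This proves (7). □

The same tools give the worst-case length of the path, with no gap in the constant.

**Corollary 1.** *Fix $p_e\in(1,2)$. Over instances with $r$ kernels, the supremum of the Euclidean length of the curve $p\mapsto\eta^*(p)^{p/2}$, $p\in[p_e,2]$, is*
$$\Big(\tfrac12\arcsin\tfrac1{p_e}-\tfrac\pi{12}+o(1)\Big)\ln r.$$

*Proof.* Let $z=\sqrt w$. By (4) and Theorem 1, the sums $\sum\|z'-z\|^2/h$ over short non-overlapping intervals are bounded. By Cauchy–Schwarz, $z$ is absolutely continuous.

At an interior point of differentiability, $z_i=0$ implies $\dot z_i=0$. Taylor expansion in the other coordinates gives $\liminf\Delta/h^2\ge4\theta(1-\theta)\|\dot z\|^2$ along intervals shrinking to that point. Fatou's lemma and Theorem 1 now yield
$$\int_I4\theta(1-\theta)\|\dot z\|^2\,d\theta\le L+L^2|I|.$$
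Apply Cauchy–Schwarz on each cell of a fixed partition, let $r\to\infty$, and refine. The length is at most $(1+o(1))L\int d\theta/(2\sqrt{\theta(1-\theta)})$, which is the stated value.

Conversely, step $k$ of Phase I moves $z_1$ by $b^{p/2}-a^{p/2}+o(1)$ in time $\delta_k/\Lambda$. As $a\uparrow b$ and then $b\downarrow0$, the ratio $(b^{p/2}-a^{p/2})/\delta_k$ tends uniformly to $1/(2\sqrt{\theta(1-\theta)})$. □

## 6. Conclusions

For coupled kernels, discarding a feature permanently is unsafe in the worst case. The failure of monotonicity is nevertheless limited. A selection rule which drops a feature at weight $a$ and readmits it at weight $b$ makes only $O(\log r)$ readmissions along the whole path, for every convex loss.

Our bounds on the coefficient (1) agree as $b\to0$, and we have not determined the exact coefficient for a fixed $b$. The extremal instances use heavily duplicated features, so they say little about typical data.

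## A. Returns under the Square Loss

Here we show that the order $\log r$ is attained at all positive thresholds, by the square loss, and far from $p=1$.

**Theorem 5.** *For fixed $0<a<b<1$, there are square loss instances of (2) in which one feature makes $\Omega(\log r)$ returns on $p\in[\frac32,2]$.*

*Proof.* Fix a large constant $M$ and put $R=r-1$. Index the samples by $j=0,\dots,n$, with $n$ large in terms of $r$. Let $y_j=M^j$, $K_1=\operatorname{diag}(M^{4j})$ and $K_2=\dots=K_r=I$. All weights are positive by (3), and $\eta_2=\dots=\eta_r$ by uniqueness.

Put $t=1+R\eta_2$, $s=t/\eta_1\ge1$ and $u_j=M^{4j}/s$. Then $\alpha_j=y_j/(t(1+u_j))$, and (3) gives
$$\frac{w_1}{1-w_1}=\frac t{t-1}\Phi(s),\qquad \Phi(s)=\frac{\sum_j\psi(1/u_j)}{\sum_j\psi(u_j)},\qquad \psi(u)=\frac{\sqrt u}{(1+u)^2}.$$
As $\psi(u)\asymp\min\{u^{1/2},u^{-3/2}\}$, each sum is comparable to its largest term. With absolute constants, and for $0<j<n$,
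$$\Phi(M^{4j+1})\asymp1/M,\qquad \Phi(M^{4j-1})\asymp M,\qquad \Phi(s)\asymp M^{4n}/s\ \text{ for }s\ge M^{4n}.$$
Also $\Phi\asymp_M1$ on $[1,M^{4n}]$.

Since $s\le r/w_1\le r(1+1/\Phi)$, the range $s\ge M^{4n}$ is impossible for large $n$. Hence $\Phi\asymp_M1$ and $\eta_1\asymp_M1$. The identities
$$t-1=R^{1-\tau}(1-w_1)^\tau,\qquad 1-w_1=\frac{t-1}{t-1+t\Phi}$$
give $R^{1-\tau}/(1+\Phi)\le t\le2R^{1-\tau}$.

So for large $r$, as $p$ falls from 2 to $\frac32$, we have $t\ge2$, and $s$ moves continuously from order $R^{1/2}$ to order $R^{1/3}$. It passes in turn through $\Omega(\log r)$ pairs $M^{4j+1},M^{4j-1}$. At the first point of a pair, $\eta_1\le\sqrt{w_1}=O(M^{-1/2})$. At the second, $\eta_1\ge w_1\ge1-O(1/M)$. For large $M$, each pair is a return. □

## B. Penalized Formulations

Jawanpuria et al. (2014) use a penalty in place of the constraint in (2). Their formulations have the form
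$$\min_{\eta\ge0}\ J(\eta)+\lambda\Omega_p(\eta),\qquad \Omega_p(\eta)=\sum_i\eta_i^p. \tag{11}$$
We allow any convex $J$, including non-decomposable alignment objectives.

**Theorem 6.** *Let $\lambda>0$ and $B\ge1$. Suppose that for every $p\in(1,2]$, (11) has a minimizer with $\Omega_p(\eta^*(p))\le B$. Then all conclusions of Theorem 2 hold, with the numerical constants replaced by constants depending only on $B$.*

For a non-negative $J$ with $J(0)$ finite, as for the square and hinge losses, one can take $B=\max\{1,J(0)/\lambda\}$.

*Proof.* For $t\in[1,2]$ with $|t-p|\le8/L$, and $\eta=\eta^*(p)$, we claim that
$$\partial_t^2\Omega_t(\eta)=\sum_i\eta_i^t\ln^2\eta_i\le C_BL^2.$$
Weights below $e^{-2L}$ contribute at most $4L^2re^{-2L}\le4L^2$. Every other weight has $|\ln\eta_i|\le2L+\ln B$, and hence $\eta_i^t=O_B(\eta_i^p)$. This proves the claim. By Cauchy–Schwarz, $S(p)=-\sum_i\eta_i^p\ln\eta_i$ satisfies $|S(p)|=O_B(L)$.

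On $[0,B]^r$, the function $\Omega_p$ is strongly convex with modulus $(p-1)/B$. Let $0<p-p'\le8/L$ and $\eta'=\eta^*(p')$. Adding the two optimality inequalities and applying Taylor's theorem,
$$
\begin{aligned}
\frac{p-1}{2B}\|\eta-\eta'\|^2&\le(\Omega_p-\Omega_{p'})(\eta')-(\Omega_p-\Omega_{p'})(\eta)\\
&\le(p-p')\big(S(p)-S(p')\big)+C_BL^2(p-p')^2.
\end{aligned}
$$
In particular the path is continuous.

Now $2h\le p-p'\le8h$ and $p-1\ge2(1-\theta)$. Dividing by $p-p'$ and telescoping shows that Theorem 1 holds with $\Delta$ replaced by $c_B(1-\theta)\|\eta-\eta'\|^2$, for some $c_B>0$. This quantity also satisfies (5), with a constant depending on $B$. The proof of Theorem 2 then applies, using $\sum_i\eta_i^2\le B^2$ in its last step. □
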